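# Partial Exchangeability on Continuous State Spaces and a de Finetti Theorem for Markovian Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a de Finetti theorem for Markov chains on continuous state spaces. Under a regularity condition on its predictive distributions, a stationary process with positive densities is a mixture of Markov chains of order $d$ if and only if these densities are invariant under $d$-block-switch transformations. The condition holds for every mixture of stationary chains with positive continuous densities, subject only to moment bounds on the prior. Some condition is needed: we construct an ergodic process with smooth, positive, block-switch invariant densities that is not Markov of any order. A second theorem covers non-stationary processes and forbidden transitions. As an application, we show that a regular model whose densities are partially exchangeable networks with a fixed inner network is a mixture over an exponential family of Markov chains.

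## 1 Introduction

We extend the characterization of mixtures of Markov chains by partial exchangeability to time series with continuous values. The question comes from Wiqvist, Mattei, Picchini and Frellsen (2019). They learn summary statistics for approximate Bayesian computation (ABC) with *partially exchangeable networks* (PENs), which are functions of the form

$$y_{1:n}\longmapsto \rho\Big(y_{1:d},\ \sum_{i=1}^{n-d}\phi(y_{i:i+d})\Big).$$

A PEN is unchanged when two blocks of its input with the same beginning and the same end are interchanged. To argue that this symmetry captures Markov models, they invoke the theorem of Diaconis & Freedman (1980): a recurrent process with this symmetry is a mixture of Markov chains.

That theorem concerns countable state spaces, whereas PENs are applied to real-valued series. A series with a Lebesgue density almost surely never repeats a value, so no switch can be applied to it. The symmetry then constrains the densities only on a null set, and it is unclear whether it says anything about the process. We show that it forces a mixture of Markov chains under natural conditions, and that it does not do so under smoothness alone.

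Our **main contributions** are:

- A de Finetti theorem for stationary Markov chains of any order on locally compact state spaces (Theorem 1), with a companion for non-stationary processes (Theorem 2).
- A directly checkable form of it: stationarity, continuity and locally bounded log-predictive densities suffice (Proposition 2). None of these three hypotheses can be removed (Sections 4.1–4.3).
- A description of the models that PENs represent exactly (Corollary 1 and Theorem 3), which characterizes mixtures of Gaussian autoregressions (Section 4.4).

## 2 Mixtures of Markov chains

Let $\mathcal Y$ be a locally compact separable metric space, and let $\lambda$ be a Radon measure that charges every nonempty open set. The main example is $\mathbb R^D$ with Lebesgue measure. Integrals over $\mathcal Y^n$ are taken with respect to $\lambda^n$.

A *word* is a finite, possibly empty, sequence in $\mathcal Y$, and juxtaposition denotes concatenation. Fix $d\ge1$. A *state* is a word of length $d$ and a *window* is a word of length $d+1$.

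A *model* is a finite Borel function $p\ge0$ on words such that $p(\emptyset)=1$ and $\int p(wy)\,dy=p(w)$ for every $w$. It is *stationary* if also $\int p(yw)\,dy=p(w)$ for every $w$. Its predictive densities are

$$q(z\mid w)=p(wz)/p(w).$$

Let $\Omega=\mathcal Y^{\mathbb N}$, with coordinates $X_1,X_2,\dots$ and shift $\tau$. Let $\mu_w$ be the measure on $\Omega$ with finite-dimensional densities $z\mapsto p(wz)$. Then $P=\mu_\emptyset$ is the law of the process, and $P_w=\mu_w/p(w)$ is the law of the future after observing $w$.

For a stationary model, let $\xi$ be the ergodic component of the path. This is a shift-invariant random probability measure with $P(\cdot\mid\xi)=\xi$, and every invariant random variable is almost surely a function of it. The ergodic theorem and the strong law for bounded martingale differences give, for Borel $D\subset\mathcal Y^m$,

$$\xi(X_{1:m}\in D)=\lim_{N\to\infty}\frac1N\sum_{n<N}\int_D q(t\mid X_{1:n})\,dt\qquad\text{a.s.}\tag{1}$$

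We call a stationary model a *mixture of Markov chains of order $d$* if $\xi$ is almost surely the law of a Markov chain of order at most $d$.

### 2.1 Characterizing mixtures by symmetry

For countable $\mathcal Y$, Freedman (1962) characterizes mixtures of stationary chains, and Diaconis & Freedman (1980) replace stationarity by recurrence. The latter cut the path at its returns to the initial state and apply de Finetti's theorem to the pieces. Zaman (1986) gives a finite form and Fortini & Petrone (2017) a predictive form, both for discrete states. The closest result to ours is that of Fortini et al. (2002), who treat general state spaces when the transition kernels are atomic. We know of no earlier characterization by block switches for kernels with Lebesgue densities.

Our proof uses several known ideas. Multiplicative functions on semigroups underlie the approach of Ressel (1985) to de Finetti theorems. Replacing an almost additive function by an additive one goes back to Hyers (1941), and related constructions appear in thermodynamic formalism (Cuneo, 2020; Carrasco & Rodriguez-Hertz, 2025). Our entropy step is of a kind familiar for one-dimensional Gibbs measures (Georgii, 2011). The main new step is to derive approximate multiplicativity for each ergodic component *at every word*, including the null set of words on which the symmetry acts.

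## 3 Partially exchangeable models on continuous spaces

### 3.1 Partial exchangeability and regularity

**Definition 1 (Partial exchangeability).** Two words $s,t$ of length at least $d$ *match* if they have the same first state and the same last state. A *$d$-block switch* replaces $usvtz$ by $utvsz$, where $s,t$ match and $u,v,z$ are arbitrary. A model is *$d$-partially exchangeable* if $p$ is invariant under all $d$-block switches.

A switch preserves the first state, the last state and the multiset of windows. If $p$ is partially exchangeable and $w'$ arises from $w$ by switches, then $\mu_w=\mu_{w'}$.

**Definition 2 (Regularity).** A positive stationary model is *regular* if the following hold.

**(C)** For every Borel set $A\subset\Omega$, the map $w\mapsto\mu_w(A)$ is continuous on each $\mathcal Y^n$.

**(B)** For every compact $K\subset\mathcal Y$ and every $m$, there is a finite shift-invariant random variable $M\ge1$ with the following property. For any two words $w,w'$, $P$-almost surely, there is a set of times $n$ of positive upper density at which both $q(t\mid wX_{1:n})$ and $q(t\mid w'X_{1:n})$ lie in $[1/M,M]$ for all $t\in K^j$, $j\le m$.

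Condition (C) says that predictions depend continuously on the data, and it implies that $p$ is continuous. Condition (B) says that predictive densities are of moderate size a positive fraction of the time. The bound may depend on the unknown component $\xi$. Neither condition refers to $d$.

### 3.2 From model invariance to the Markov property

**Theorem 1.** *A regular model is $d$-partially exchangeable if and only if it is a mixture of Markov chains of order $d$.*

*Proof.* Stationarity gives $\int_{\mathcal Y^n}\mu_w(A)\,dw=P(A)$. By (C), it follows that $\mu_w\ll P$ for every $w$. Let $f(w)=f(w;\xi)$ be a jointly measurable density of $\mu_w$ with respect to $P$ on $\sigma(\xi)$. For every bounded function $g$ of $\xi$,

$$w\longmapsto E[g\,f(w)]=\int g\,d\mu_w\quad\text{is continuous.}\tag{2}$$

Since $g$ is invariant, $E[g\,\mathbf 1\{X_{1:n}\in D\}]=E[g\int_Df(w)\,dw]$. So, almost surely, $f$ gives the finite-dimensional densities of $\xi$.

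These densities are positive almost everywhere. Indeed, (1) and (B) give $\xi(X_{1:m}\in D)\ge c\,\lambda^m(D)$, with one random $c>0$, for all $D$ in a countable algebra generating the Borel sets of $K^m$. The bound extends to all Borel $D\subset K^m$.

In Steps 1–5 we assume that $p$ is $d$-partially exchangeable. Step 6 proves the converse.

**Step 1: inserting a short word has bounded cost.** For every compact $K$ and every $m$ there is a finite invariant $M$ such that

$$M^{-1}\mu_{wz}\le\mu_{wtz}\le M\mu_{wz}\tag{3}$$

whenever $|t|\le m$ and the letters of $t$, of the last state $a$ of $w$, and of the first state $b$ of $z$ all lie in $K$.

To see this, note that $atb$ and $ab$ match. Hence $p(wtzZab)=p(wzZatb)$ for every word $Z$, that is,

$$\frac{p(wtzZ)}{p(wzZ)}=\frac{q(atb\mid wzZ)}{q(ab\mid wtzZ)}.\tag{4}$$

Put $Z=X_{1:n}$. Almost everywhere for $\mu_{wtz}+\mu_{wz}$, the left side converges in $[0,\infty]$ to the likelihood ratio of these two measures. Both measures are absolutely continuous with respect to $P$. So, by (B), the right side lies in $[M^{-2},M^2]$ infinitely often. This proves (3) after renaming $M^2$.

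**Step 2: approximate multiplicativity.** Fix a nonempty, relatively compact open set $U\subset\mathcal Y$ and a state $x\in U^d$. Call a word *padded* if it has length at least $d$ and its first and last states lie in $U^d$. Write $A\asymp B$ if $M^{-1}B\le A\le MB$ for a finite invariant $M$ that does not depend on the words involved. Define

$$\nu_w=\int_{U^d}\!\int_{U^d}\mu_{awb}\,da\,db,\qquad F(w)=\int_{U^d}\!\int_{U^d}f(awb)\,da\,db .$$

Almost surely $0<F(\emptyset)\le1$. By (3), the variable $G(w)=\log(F(w)/F(\emptyset))$ is almost surely finite for every $w$. Moreover $|G(w)|$ has a finite invariant bound that depends only on $|w|$ and on a compact set containing the letters of $w$.

We claim that for **every** pair of padded words $u,v$,

$$F(u)F(v)\asymp F(\emptyset)F(uv)\qquad\text{a.s.}\tag{5}$$

Let $z$ be padded. Three insertions, one switch and three deletions give

$$\nu_{uzv}\asymp\nu_{u(xzx)(xvx)}=\nu_{u(xvx)(xzx)}\asymp\nu_{uvz}.$$

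Let $M$ be the resulting bound, and let $g$ be the indicator of an event in $\sigma(\xi)$ on which $M$ and $F(u)$ are bounded. Let $D$ be a relatively compact open set of padded words of length $|v|$. Integrate over $z\in U^d\times\mathcal Y^n\times U^d$ and over $v\in D$. The result is

$$\int g\,(\mathbf 1_{A_D}\circ\tau^n)\,d\nu_u\le\int_D\int gM\,(\mathbf 1_{A}\circ\tau^n)\,d\nu_{uv}\,dv,$$

where $A_D$ is the event that the path begins in $U^d\times D\times U^d$, and $A$ is the event that it begins in $U^{2d}$.

Now average over $n$. The ergodic theorem applies because every $\nu_w\ll P$. Since $\xi(A_D)=\int_DF(v)\,dv$ and $\xi(A)=F(\emptyset)$, we obtain

$$\int_DE[gF(u)F(v)]\,dv\le\int_DE[gMF(\emptyset)F(uv)]\,dv .$$

By (2), both integrands are continuous in $v$. Shrinking $D$ gives the inequality between the integrands at every padded $v$. As $g$ varies, this yields $F(u)F(v)\le MF(\emptyset)F(uv)$ almost surely. The reverse bound is proved in the same way.

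**Step 3: exact multiplicativity.** By (5), $|G(uv)-G(u)-G(v)|\le c$ for padded $u,v$, where $c$ is finite and invariant. Because (5) holds for every pair, we may apply it to powers of a single word. By the subadditive lemma, for each word $w$ the limit

$$\ell(w)=\lim_{j\to\infty}\frac1j\,G\big((xwx)^j\big)$$

exists almost surely, and $|\ell(w)-G(xwx)|\le c$. Put $\Phi=e^\ell$. Deleting the two copies of $x$ by (3) gives

$$F(w)\asymp F(\emptyset)\,\Phi(w)\qquad\text{for padded }w.\tag{6}$$

The words $xwx$ and $xw'x$ match, so switches turn $(xwx\,xw'x)^j$ into $(xwx)^j(xw'x)^j$. Therefore

$$\ell(wxxw')=\ell(w)+\ell(w').\tag{7}$$

Let $b$ be a state and let $s,t$ be any words. Switching the blocks $bx$ and $btx$ turns $(xsbx)(xbtx)$ into $(xsbtx)(xbx)$. With (7), this gives

$$\Phi(sb)\,\Phi(bt)=\Phi(sbt)\,\Phi(b).\tag{8}$$

**Step 4: removing the padding.** By Fubini's theorem, for almost every $\xi$ the relations (6) and (8) hold for almost all words of each length. Fix such a $\xi$ and extend it to a two-sided process.

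This process is ergodic and has positive densities. Runs of $4d$ letters in $U$ therefore occur infinitely often in both directions. Starting from a given segment, read the path outwards on each side in groups of $2d$ letters, and stop at the first group in $U^{2d}$. Both searches terminate. Hence, for almost every $w$,

$$f(w)=\int_{\mathcal L}\int_{\mathcal R}F(uwv)\,dv\,du,\qquad\mathcal R=\bigcup_{j\ge0}(\mathcal Y^{2d}\setminus U^{2d})^j\times U^d,$$

where $\mathcal L$ is the mirror image of $\mathcal R$.

Let $|w|\ge d$, with first state $a$ and last state $b$. The words $uwv$ are padded, and (8) gives

$$\Phi(uwv)=\frac{\Phi(ua)}{\Phi(a)}\,\Phi(w)\,\frac{\Phi(bv)}{\Phi(b)}.$$

Integrating (6), we find functions $h_-,h_+$ of a state such that

$$f(w)\asymp\Psi(w):=h_-(a)\,\Phi(w)\,h_+(b)\tag{9}$$

almost everywhere, uniformly in the length of $w$. The functions $h_\pm$ are positive and finite almost everywhere because $f$ is.

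**Step 5: the component is Markov.** For $w\in\mathcal Y^n$ with $n>d$, let

$$f^*(w)=\frac{\prod_{i=1}^{n-d}f(w_{i:i+d})}{\prod_{i=2}^{n-d}f(w_{i:i+d-1})}.$$

This is the density of the stationary chain of order $d$ that has the same window distribution as $\xi$. By (8), the same expression with $\Psi$ in place of $f$ equals $\Psi(w)$.

Put $\Delta=\log(f/\Psi)$. By (9), $|\Delta|\le c'$ for a constant $c'$ independent of $n$. We have

$$\log\frac{f(w)}{f^*(w)}=\Delta(w)-\sum_{i=1}^{n-d}\Delta(w_{i:i+d})+\sum_{i=2}^{n-d}\Delta(w_{i:i+d-1}).$$

The two sums have the same expectations under $f$ and $f^*$. So, on $\mathcal Y^n$,

$$\mathrm{KL}(f\,\|\,f^*)+\mathrm{KL}(f^*\|\,f)=\int(f-f^*)\,\Delta\le2c'.$$

On the other hand, the chain rule gives $\mathrm{KL}(f\|f^*)=\sum_{j=d+2}^nI_j$, where

$$I_j=I(X_j;X_{1:j-d-1}\mid X_{j-d:j-1})$$

is the conditional mutual information under $\xi$. The $I_j$ are nonnegative, and they are nondecreasing by stationarity. Their partial sums are bounded, so they all vanish. Thus $\xi$ is Markov of order $d$.

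**Step 6: the converse.** Suppose that $\xi$ is almost surely Markov of order $d$. We must pass from almost all words to all words. Call a state $b$ *good* if $f(b)>0$ almost surely and

$$f(sbt)f(b)=f(sb)f(bt)\quad\text{a.s.}\tag{10}$$

for almost all $s,t$ of each length. Almost every state is good.

For good $b$, (10) holds for all $s,t$. Indeed, fix a typical $t$, integrate (10) over an invariant event on which $f(b)$ and $f(bt)$ are bounded, and use (2) to reach every $s$. Then fix $s$ and do the same in $t$.

Fix a good $x$ and put $H(w)=f(xwx)$. By (10),

$$E\,\frac{(H(w)-H(w'))^2}{f(x)}=p(xwxwx)-2p(xwxw'x)+p(xw'xw'x).$$

The right side tends to zero as $w'\to w$, so $H$ is continuous in probability. The identity

$$H(sbt)H(s'bt')=H(sbt')H(s'bt)$$

follows from (10) for good $b$, and therefore holds for every $b$.

Now let $s,t$ match. Applying this identity at their common first state and then at their common last state gives $H(usz)H(u'tz')=H(utz)H(u'sz')$. In particular,

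$$H(usvtz)^2=H(utvtz)\,H(usvsz)=H(utvsz)^2 .$$

So $H$ is invariant under switches.

For almost every pair $(x,x')$, both states are good and $f(x'x)>0$ almost surely. Then $f(xwx')=H(wx')f(x')/f(x'x)$ is invariant under switches in $w$. So is its expectation $p(xwx')$, and so is $p(w)=\iint p(xwx')\,dx\,dx'$. ∎

### 3.3 Scope of the characterization

The three results of this section are proved in Appendix A. The first shows that standard Bayesian Markov models are regular.

**Proposition 1.** *Let $p=\int p_\theta\,\Pi(d\theta)$, where each $p_\theta$ is a positive, continuous, stationary Markov model of order $d$ with transition density $k_\theta$. Suppose that for every compact $K$, the suprema of $p_\theta$ on $K^n$, $n\le d$, and of $k_\theta$ on $K^{d+1}$ have finite moments of all orders under $\Pi$. Then $p$ is regular.*

For example, this covers Gaussian AR($d$) models with any prior on the stationarity region and an inverse-gamma prior on the innovation variance.

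The second result replaces regularity by conditions on the finite-dimensional densities.

**Proposition 2.** *Let $p$ be positive, continuous, stationary and $d$-partially exchangeable. Suppose that for every compact $K$, the function $\log q(y\mid w)$ is bounded over all $y\in K$ and all $w$ with last state in $K^d$. Then $p$ is regular, and hence a mixture of Markov chains of order $d$.*

Stationarity and positivity can both be dropped if the predictive densities are equicontinuous.

**Theorem 2.** *Let $p$ be a continuous model with the following properties.*

**(E)** *For every compact $K$ and every $m$, the functions $q(\cdot\mid w)$ on $\mathcal Y^m$, where $p(w)>0$ and the last state of $w$ lies in $K^d$, are equicontinuous.*

**(R)** *Let $p(w)>0$ and let $x$ be the first state of $w$. Then $P_w$-almost surely there are a compact $K$ and $c>0$ such that, for infinitely many $n$, the last state of $wX_{1:n}$ lies in $K^d$ and $q(x\mid wX_{1:n})\ge c$.*

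*Then $p$ is $d$-partially exchangeable if and only if, for every state $x$ with $p(x)>0$, there is a random function $k\ge0$ on windows such that*

$$p(w)=p(x)\,E\prod_{i=1}^{n-d}k(w_{i:i+d})\qquad\text{for all }n\ge d\text{ and all }w\in\mathcal Y^n\text{ beginning with }x.$$

*One can choose $k$ so that, almost surely, the products are continuous probability densities in $w_{d+1:n}$.*

For countable discrete $\mathcal Y$, condition (E) is automatic. Condition (R) is a predictive version of the recurrence assumed by Diaconis & Freedman (1980).

### 3.4 Consequences for learning summary statistics

Theorem 1 limits the families for which a PEN summary can be exactly sufficient, whatever its latent dimension.

**Corollary 1.** *Let $(p_\theta)$ be regular models with ergodic laws, one of which, $p_0$, is $d$-partially exchangeable (for instance i.i.d.). Suppose that for each $n\ge d$ there is a factorization*

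$$p_\theta(w)=a_n(w)\,\rho_{n,\theta}\Big(w_{1:d},\sum_i\phi_n(w_{i:i+d})\Big)\qquad\text{for all }w\in\mathcal Y^n .$$

*Then every $p_\theta$ is Markov of order $d$.*

*Proof.* The ratio $p_\theta/p_0$ is invariant under switches, so $p_\theta$ is too. Apply Theorem 1. ∎

When the inner network does not depend on the length, it determines the form of the chains. The next theorem is a Markov analogue of a result of Diaconis & Freedman (1990) for exchangeable sequences. The resulting kernels form an exponential family in the sense of Nagaoka (2005); see Sukeda & Sei (2026) for continuous states.

**Theorem 3.** *Let $\mathcal Y$ be path-connected, let $\phi:\mathcal Y^{d+1}\to\mathbb R^r$ be continuous, and put $T(w)=\sum_i\phi(w_{i:i+d})$. Let $p$ be a regular model such that, for $|w|\ge d$, the value $p(w)$ depends only on $T(w)$ and on the length, first state and last state of $w$. Then almost every component is a Markov chain of order $d$ with transition density*

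$$k(by)=\exp\big(\langle\eta,\phi(by)\rangle-\gamma\big)\,\frac{h(b')}{h(b)}\qquad\text{a.e.}$$

*Here $b'$ is the last state of the window $by$, and $\eta\in\mathbb R^r$, $\gamma\in\mathbb R$ and $h>0$ depend on the component.*

*Proof.* The model is partially exchangeable, so we may use Steps 1–5 above. Put $\bar T(w)=T(xwx)$. Then

$$\bar T(wxxw')=\bar T(w)+\bar T(w')+T(xx).\tag{11}$$

Hence $\Gamma=\{\bar T(w)-\bar T(w'):|w|=|w'|\}$ is a subgroup of $\mathbb R^r$. It is path-connected, and a path-connected subgroup of $\mathbb R^r$ is a linear subspace (Yamabe, 1950).

If $|w|=|w'|$ and $\bar T(w)=\bar T(w')$, then replacing $xwx$ by $xw'x$ inside any word leaves $p$ unchanged. So $\ell(w)=\ell(w')$. Together with (7) and (11), this shows that

$$\Lambda\big(\bar T(w)-\bar T(w')\big)=\ell(w)-\ell(w')$$

defines an additive map from $\Gamma$ to random variables.

The space $\Gamma$ is a countable union of compact sets, obtained by restricting $w,w'$ to sets $K^n$. By Baire's theorem, one of them has nonempty interior in $\Gamma$. On that set, $|\Lambda|\le M$ for a finite invariant $M\ge1$, by Steps 2 and 3. Thus $\Lambda/M$ is an additive map into $L^\infty(P)$ that is bounded near $0$, and so it is linear. Therefore

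$$\ell(w)=\langle\eta,\bar T(w)\rangle+\gamma_{|w|}$$

for invariant random variables $\eta$ and $\gamma_n$.

Fix a typical component. We have $\bar T(by)=T(xb)+\phi(by)+T(b'x)$ and $\bar T(b)=T(xb)+T(bx)$. It follows that $\Psi(by)/\Psi(b)$ has the form stated for $k$.

It remains to absorb $\psi(by)=\log k(by)-\log(\Psi(by)/\Psi(b))$ into $h$. By (9), the sums of $\psi$ over the windows of a word are bounded, uniformly in its length. In particular $\psi$ has mean zero under $\xi$. Let $e(b)$ be the essential supremum of these sums over words of all lengths beginning with $b$. Then $e$ is bounded and $e(b)\ge\psi(by)+e(b')$ almost everywhere. The two sides have the same mean, so $\psi(by)=e(b)-e(b')$ almost everywhere. ∎

## 4 Examples

We give three counterexamples, one for each main hypothesis of Proposition 2, and one application. In the counterexamples, $d=1$, the space $\mathcal Y=\mathbb R/\mathbb Z$ carries the uniform measure, and $\kappa(y)=\cos2\pi y$. We write $p_n$ for the restriction of $p$ to $\mathcal Y^n$. No switch changes a word of length at most three.

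### 4.1 A smooth stationary model that is not Markov

**Theorem 4.** *There is a stationary, $1$-partially exchangeable model with positive $C^\infty$ densities whose law is ergodic and is not Markov of any order.*

*Proof.* Let $p_1=p_2=1$ and $p_3=1+\frac12\kappa(y_1)\kappa(y_3)$. For $n\ge4$, write a word of length $n$ as $ymy'$ with $m\in\mathcal Y^{n-2}$. Choose $0<\varepsilon<\min p_{n-1}$ and put

$$\alpha(y)=p_{n-1}(ym)-\varepsilon,\qquad\beta(y')=p_{n-1}(my')-\varepsilon,\qquad c=p_{n-2}(m)-\varepsilon .$$

Then $\int\alpha=\int\beta=c>0$.

Let $\zeta_0:\mathcal Y\to[0,1]$ be smooth, zero at $0$, and equal to one outside $(-\delta,\delta)$. Put

$$\zeta(y)=\prod_i\zeta_0(y-m_i),\qquad\chi=\frac{\zeta}{\int\zeta},\qquad\alpha_0=\zeta\alpha-\chi\!\int\!\zeta\alpha,\qquad\beta_0=\zeta\beta-\chi\!\int\!\zeta\beta .$$

The functions $\chi,\alpha_0,\beta_0$ vanish at the letters of $m$. Define

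$$p_n(ymy')=\varepsilon+\alpha(y)\chi(y')+\chi(y)\beta(y')-c\,\chi(y)\chi(y')+\alpha_0(y)\beta_0(y')/c .$$

This function is smooth. Its integrals in $y'$ and in $y$ are $p_{n-1}(ym)$ and $p_{n-1}(my')$.

*Invariance.* A switch preserves $y$, $y'$ and the multiset of letters of $m$, hence also $\zeta$ and $\chi$. Consider a switch of two unequal blocks. If one block contains the first position, then $y$ occurs in $m$. Likewise, if one contains the last position, then $y'$ occurs in $m$. There are three cases.

- Both blocks lie in $m$. By induction, $\alpha$, $\beta$ and $c$ are unchanged.
- Exactly one end position is involved, say the first. Then $p_n=\varepsilon+\alpha(y)\chi(y')$, and $\alpha(y)$ is unchanged by induction.
- Both end positions are involved. Then $p_n=\varepsilon$ before and after the switch.

*Positivity.* Write $\zeta=\zeta(y)$ and $\zeta'=\zeta(y')$. As $\delta\to0$, uniformly over words,

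$$p_n=\varepsilon+\alpha\zeta'(1-\zeta)+\beta\zeta(1-\zeta')+\zeta\zeta'\alpha\beta/c+o(1).\tag{12}$$

So $p_n>0$ for small $\delta$.

*Ergodicity.* Let $P^{(n)}$ be the stationary chain of order $n-1$ with marginal $p_n$. It is ergodic because $p_n>0$. By (12), as $\delta\to0$ and then $\varepsilon\to0$, the density $p_n$ converges in $L^1$ to $p_{n-1}(ym)p_{n-1}(my')/p_{n-2}(m)$. Hence every finite-dimensional marginal of $P^{(n)}$ converges in total variation to that of $P^{(n-1)}$.

Let $g_1,g_2,\dots$ be dense in $C(\Omega)$, each depending on finitely many coordinates. At stage $n$, choose $N_n$ so that

$$\operatorname{Var}\Big(N_n^{-1}\sum_{i<N_n}g_j\circ\tau^i\Big)<1/n\qquad(j\le n)$$

under $P^{(n)}$. At each later stage, choose $\varepsilon$ and $\delta$ so small that the finitely many inequalities obtained so far remain true. The law $P$ agrees with each $P^{(n)}$ on the first $n$ coordinates, so it satisfies all these inequalities. Hence every $E[g_j\mid\xi]$ is constant, and $P$ is ergodic.

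Finally, $P$ is not Markov of order one, because $p_2=1$ and $p_3\ne1$. If it were Markov of a higher order, then $\log q$ would be bounded, by continuity and compactness. Proposition 2 would then make it Markov of order one. ∎

### 4.2 A discontinuous model

Let

$$p(y_{1:n})=\prod_{i=2}^{n-1}\Big(1+\tfrac12\,\mathbf 1\{y_i\text{ occurs only once in }y_{1:n}\}\,\kappa(y_{i-1})\kappa(y_{i+1})\Big).$$

This is a stationary model because $\int\kappa=0$. It is partially exchangeable, because the multiset of windows determines the neighbors of a letter that occurs once. Appending a letter creates at most one factor and removes at most one, so $1/3\le q(y\mid w)\le3$. The law is nevertheless that of an ergodic second-order chain that is not of first order.

### 4.3 A non-stationary model

For $j\ge4$, let $\chi_j$ be a smooth density that vanishes at $y_1,\dots,y_{j-1}$, built as in Section 4.1, with $\chi_j\le1+2^{-j}$. Let $p_1=p_2=1$ and

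$$p(y_{1:n})=1+\tfrac14\,\kappa(y_1)\kappa(y_3)\prod_{j=4}^n\chi_j(y_j),\qquad n\ge3 .$$

This is a smooth model with $1/2\le p\le3/2$, so $1/3\le q\le3$. If a switch changes a word, then its second block ends at a position $j\ge4$, and $y_j$ repeats an earlier letter. Hence $p=1$ before and after the switch.

The law is not a mixture of Markov chains with continuous transition densities. It is equivalent to the i.i.d. uniform law, so consecutive pairs are almost surely equidistributed. By the martingale strong law, a continuous transition density with this property is identically one. That would make $X_1$ and $X_3$ independent, which they are not. The example also shows that (E) cannot be removed from Theorem 2.

### 4.4 Gaussian autoregressions

**Corollary 2.** *Let $p$ be a regular model on $\mathbb R$. It is a mixture of centered stationary Gaussian AR($d$) models if and only if, for $n\ge d$, the value $p(y_{1:n})$ depends only on $n$, the first and last states, and the sums $\sum_{i=d+1}^ny_iy_{i-j}$ for $0\le j\le d$.*

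*Proof.* Each AR($d$) density has this form. If $p$ is such a mixture, let $f_\xi$ be the continuous density of the component. For invariant events $A$ on which the AR parameters lie in a compact set, (2) gives $\mu_w(A)=E[\mathbf 1_Af_\xi(w)]$ at every $w$. Letting $A$ increase gives $p=Ef_\xi$ everywhere, so $p$ has the stated form.

For the converse, apply Theorem 3 and fix a component. The rest is a standard argument for Gaussian specifications (Georgii, 2011, Chapter 13). Given the two end states, the intermediate coordinates are Gaussian. Their precision matrix is a section of the Toeplitz matrix with symbol $J(\vartheta)=-2\sum_{j=0}^d\eta_j\cos j\vartheta$. All these sections are positive definite, so $J\ge0$.

By Kolmogorov's interpolation formula, the conditional variance of the central coordinate increases to $(2\pi)^{-1}\int_{-\pi}^{\pi}d\vartheta/J$ as the segment grows. This limit is finite, since the law of that coordinate is fixed. Hence $J$ has no zero.

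The Fejér–Riesz theorem now gives $J(\vartheta)=\sigma^{-2}|1-\sum_j\theta_je^{ij\vartheta}|^2$ for a stationary AR($d$) model with densities $f_0$. On $\mathbb R^n$, the ratio $f/f_0$ is $e^{cn}$ times a fixed positive function of the first state and a fixed positive function of the last state.

The martingale $f_0/f$ is tight under $\xi$, and $f/f_0$ is tight under the AR law. This forces $c=0$. Then $f/f_0$ is tight under $\xi$, so $\xi$ is absolutely continuous with respect to the AR law. Both are stationary and ergodic, so they coincide. ∎

## 5 Discussion

Block-switch invariance characterizes mixtures of Markov chains for continuous data, although it acts on a null set. Continuity connects the words where the symmetry acts to typical words, and bounds on the predictive densities keep this connection uniform as the words grow. Theorem 4 shows that smoothness cannot replace these bounds. Within the regular class, this justifies the choice of symmetry behind PENs for real-valued series.

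The results have limitations. Theorem 1 assumes positive densities, and models with zeros are covered only under the hypotheses of Theorem 2. We do not know whether (C) alone would suffice in Theorem 1. We also treat only exact invariance at all lengths. A quantitative version at a fixed length would be needed to bound the information that a PEN loses on nearly Markov data.

## A Supplementary Material

### A.1 Proof of Proposition 1

The function $p$ is continuous by dominated convergence. Let $b$ denote the first state of the future. By Scheffé's lemma, the measure $p_\theta(wb)\,\Pi(d\theta)\,db$ is continuous in $w$ in total variation. Given $(\theta,b)$, the law of the remaining path does not depend on $w$. This proves (C). Positivity also shows that $P_w$ and $P$ are equivalent.

A stationary chain with positive transition density is ergodic. So the continuous function $k_\theta$ is almost surely a function $k_\xi$ of the ergodic component. For a state $b$ and a word $t$, let $k_\theta(bt)$ be the product of $k_\theta$ over the windows of $bt$. For $n\ge d$,

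$$q(t\mid wX_{1:n})=E_w[k_\xi(bt)\mid X_{1:n}]\quad\text{evaluated at }b=X_{n-d+1:n}.$$

As a function of $(b,t)\in K^{d+j}$, the right side is a martingale in the separable Banach space $C(K^{d+j})$. It is closed by $k_\xi$, which is integrable by the moment assumption. It therefore converges uniformly to $k_\xi$, almost surely.

Enlarge $K$ so that it has nonempty interior. The times at which $b\in K^d$ then have positive density. So (B) holds with $M$ equal to twice the maximum of $k_\xi$ and $1/k_\xi$ over the sets $K^{d+j}$, $j\le m$. ∎

### A.2 Proof of Proposition 2

Let $K$ be compact with nonempty interior. Almost surely, some compact $K'\supset K$ satisfies $\xi(X_{1:d}\in K'^d)>0$. The lower bound on $q$ for $K'$, together with (1), gives $\xi(X_{1:d}\in K^d)>0$. So the state visits $K^d$ with positive frequency, and (B) holds at these times with a constant $M$.

For almost every $w$, the state also visits $K^d$ infinitely often $P_w$-almost surely. The argument based on (4) therefore gives $\mu_{awb}\le C\mu_{ab}$ for almost all $(a,w,b)\in K^d\times K^n\times K^d$, where $C$ is a constant. Let $V$ be the interior of $K$. By continuity,

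$$p(awbz)\le C\,p(abz)\qquad\text{for all }a,b\in V^d,\ w\in V^n\text{ and all }z.$$

Let $\mu_w^V$ be the measure on $\Omega$ with densities $bz\mapsto\mathbf 1\{b\in V^d\}\int_{V^d}p(awbz)\,da$. For $w\in V^n$ we have $\mu_w^V\le CP$. Its values on cylinder sets are continuous in $w$, by Scheffé's lemma. Cylinder sets approximate every Borel set in $P$-measure, so the bound $CP$ extends this continuity to all Borel sets.

Finally, $\mu_w^V\le\mu_w$, and the missing mass is

$$p(w)-\int_{V^d}\int_{V^d}p(awb)\,da\,db .$$

As $V$ increases to $\mathcal Y$, this decreases to zero, locally uniformly by Dini's theorem. This proves (C). ∎

### A.3 Proof of Theorem 2

Products over windows are invariant under switches, which gives one implication. For the other, fix $x$ with $p(x)>0$ and rescale so that $p(x)=1$. We work under $P_x$ and write $W_n=xX_{1:n}$ and $q_n=q(\cdot\mid W_n)$.

**Limits of predictive densities.** Let $\mathcal C_{K,m}$ be the closed convex hull of the family in (E), in the topology of locally uniform convergence. Its elements are equicontinuous and have integral at most one. They are therefore pointwise bounded, and $\mathcal C_{K,m}$ is compact.

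By (R), we can choose measurably a random compact $K$ and random times $n_j\to\infty$ with three properties: the last state of $W_{n_j}$ lies in $K^d$; the functions $q_{n_j}$ converge to a limit $Q$, locally uniformly on each $\mathcal Y^m$; and $Q(x)>0$.

Let $g\ge0$ be a Borel function on the words that begin with $x$ and have length at least some $n_0$, integrable at length $n_0$. Call $g$ *admissible* if, for all compact $K'$ and all $m$, the function $g(w\,\cdot)$ on $\mathcal Y^m$ belongs to $g(w)\,\mathcal C_{K',m}$ whenever the last state of $w$ lies in $K'^d$.

For admissible $g$, the ratio $r_n=g(W_n)/p(W_n)$ is a nonnegative supermartingale, with a finite limit $r$. We claim that almost surely

$$g(W_{n_j}z)/p(W_{n_j})\longrightarrow r\,Q(z)\qquad\text{for every word }z.\tag{13}$$

On $\{r=0\}$ this follows from the boundedness of $\mathcal C_{K,m}$. On $\{r>0\}$ we use the merging argument of Blackwell & Dubins (1962). Put $q'_n=g(W_n\,\cdot)/g(W_n)$. Dominated convergence for conditional expectations along a filtration gives, on this event,

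$$\int_{\mathcal Y^m}\min(q_n,q_n')=E\big[\min(1,r_{n+m}/r_n)\mid X_{1:n}\big]\longrightarrow1 .$$

So $q_n-q_n'\to0$ in $L^1$. Equicontinuity makes the convergence pointwise along $n_j$, which proves (13).

**Loops.** Put $f=Q/Q(x)$ on the words beginning with $x$. As a limit of conditional densities, $f$ is admissible and invariant under switches.

Let $L=xvx$, and let $r_L$ be the limit associated with the admissible function $g(xz)=p(Lz)$. The words $L$ and $x$ match, so

$$p(LX_{1:n}xz)=p(W_nLz).\tag{14}$$

By (13), $Q(Lz)=r_LQ(xz)$. Thus $f(L)=r_L$ and

$$f(Lz)=f(L)f(xz).\tag{15}$$

By continuity, (15) holds almost surely for all such $L$ and all $z$ at once.

If $p(L)>0$, then (14) gives $p(LX_{1:n})\,q(x\mid LX_{1:n})=p(W_nL)$. When the last state lies in a given compact set, the right side is at most a constant times $p(W_n)$. By (R), the ratio $p(LX_{1:n})/p(W_n)$ therefore has a finite limit $P_L$-almost surely. Hence $\mu_L\ll\mu_x$, and

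$$Ef(L)=Er_L=p(L).\tag{16}$$

This is also true, trivially, when $p(L)=0$.

**The mixture.** By convexity, $\tilde p=Ef$ is admissible and continuous. By (16), $\tilde p(W_nx)=p(W_nx)$. Applying (13) with $g=\tilde p$ and $z=x$ gives $r=1$. The supermartingale property then gives $r_n\ge1$, so $\tilde p\ge p$ almost everywhere.

Since $\tilde p$ has mass at most one at each length, $\tilde p=p$ almost everywhere. By continuity, $\tilde p=p$ at every word beginning with $x$. It also follows that $f$ almost surely has mass one at each length, and so is consistent almost everywhere.

**Returns.** Call a word $s$ beginning with $x$ a *dead end* if $f(svx)=0$ for all $v$. Fix a length $n_0$ and put

$$g(sz)=E[\mathbf 1\{s\text{ is a dead end}\}f(sz)],\qquad|s|=n_0 .$$

This function is admissible and $g(W_nx)=0$, so (13) gives $r=0$. Here $r_n\le1$, and $Er_n$ is constant in $n$ by consistency. Hence $g=0$ almost everywhere. So, almost surely, almost no $s$ with $f(s)>0$ is a dead end.

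**The Markov property.** Let $s,s'$ begin with $x$ and end with the same state. We show that

$$f(s't)f(s)=f(st)f(s')\qquad\text{for all }t.\tag{17}$$

Suppose first that $f(svx)>0$ for some $v$. A switch gives $f(svs't)=f(s'vst)$. By (15),

$$f(svx)f(s't)=f(s'vx)f(st).$$

Comparing this with the case $t=\emptyset$ proves (17).

If $f(s)=0$, both sides of (17) vanish by admissibility. In the remaining case, choose $L=xvx$ with $f(L)>0$, and replace the initial $x$ of both words by $L$. By (15), this multiplies both sides of (17) by $f(L)^2$. We may thus assume that both words have length at least $2d$. Approximate $s$ by words that are not dead ends, and change the last state of $s'$ accordingly. Continuity gives (17).

By (17), we can define $k(by)=f(sy)/f(s)$ for any $s$ ending in $b$ with $f(s)>0$. Put $k(by)=0$ if there is no such $s$. Then $f(w)$ is the product of $k$ over the windows of $w$, and $p=Ef$ is the required representation. ∎
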